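# Sparse Output Feedback on Chains: The Price of Not Sharing Controller States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much performance is lost when the agents of a network exchange measurements within a radius $\kappa$ but do not exchange controller states. The setting is discrete-time LQG control of an infinite, spatially invariant chain that is stabilizable and detectable. If states can be exchanged, the loss relative to centralized control decays exponentially in $\kappa$. We show that without this exchange the loss depends on how the unstable poles of the centralized controller move with the spatial frequency. For sparse linear time-invariant (LTI) controllers, the loss 1) decays exponentially if the poles on or outside the unit circle do not move; 2) has exact order $\kappa^{-2}$ if the unstable poles are simple and move, and the chain is mirror symmetric; 3) has exact order $\kappa^{-1}$ if the poles wind around an unstable point and the plant is stable. For some unstable plants, no sparse LTI controller of any radius keeps the variances bounded. Periodic linear controllers always achieve $O(1/\kappa)$, and in the worst case no linear controller does better. Finally, if the centralized controller has no pole on the unit circle, a nonlinear controller recovers exponential decay from measurements alone. The lower bounds cover controllers of any order that may differ from node to node.

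## 1 Introduction

Vehicle platoons, irrigation canals and flexible structures are regulated by many agents, each of which can communicate only with those nearby. Their designer must decide how far messages travel and what the messages contain.

Restricting information makes optimal control hard, and nonlinear policies may outperform linear ones even for Linear Quadratic Gaussian (LQG) problems [3]. For LTI controllers with a prescribed sparsity pattern, the set of Youla parameters is convex exactly when Quadratic Invariance (QI) holds [4, 5]. Patterns of bounded radius on a connected network are typically not QI. Furieri, Zheng, Papachristodoulou and Kamgarpour [1] introduced Sparsity Invariance (SI) to obtain convex restrictions in such cases.

One motivation given in [1] is architectural. A sparse transfer matrix requires agents to exchange measurements only. The system level approach [2] also has them exchange internal controller states, which may be undesirable for security reasons. This paper asks what it costs to keep those states private.

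### 1.1 Previous work on locality and non-QI cases

Bamieh, Paganini and Dahleh [6] showed that the optimal regulator and observer gains of spatially invariant systems decay exponentially with distance. Truncating these gains gives a near-optimal controller in which agents exchange state estimates. For state feedback, near-optimality of local control has since been established on more general graphs [7, 8, 9]. These results do not cover output feedback through a sparse transfer matrix.

Lower bounds for non-QI problems are usually obtained by enlarging the information structure until it becomes QI or partially nested [1, 10, 11]. For patterns of bounded radius the enlarged structure is typically centralized, and then the bound detects no loss.

The difference between sparse transfer matrices, sparse realizations and sparse closed loops is studied in [12, 13]. Fixed modes [14] can often be removed by time variation [15] or by transmitting controller states [16]. To our knowledge, the rate at which sparse output feedback approaches centralized performance has not been determined.

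### 1.2 Contributions

We consider infinite spatially invariant chains that are stabilizable and detectable. The table gives the optimal loss per node for large radius $\kappa$. "Poles" are those of the centralized LQG controller, and the terms are made precise in Definition 1.

| Controllers | Assumptions | Loss |
|---|---|---|
| LTI | flat poles | $O(e^{-c\kappa})$ |
| LTI | dispersive poles of order one, mirror symmetric plant | $\Theta(\kappa^{-2})$ |
| LTI | winding poles, stable plant | $\Theta(\kappa^{-1})$ |
| LTI | plant modes wind around an unstable blocking zero | $\infty$ |
| linear, time-varying | none | $O(\kappa^{-1})$, sharp in the worst case |
| nonlinear | no pole on the unit circle | $O(e^{-c\kappa})$ |

Our first contribution is a method for proving lower bounds without QI. Sparsity limits the rank of certain blocks of the closed loop, while a Toeplitz index forces the same blocks of the centralized closed loop to have larger rank. Second, we construct linear controllers that match these bounds in the cases listed. Third, we show that nonlinear agents can read each other's controller states from the measurements at an exponentially small cost.

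Several ingredients are borrowed. The rank property of inverses of banded matrices goes back to Asplund [18]. That spectral winding prevents localization is familiar in non-Hermitian physics [19], and our infeasibility result is a spatial relative of parity interlacing [17]. The designs use lapped cosine bases [20] and periodic controller resets, which also appear in encrypted control [21]. The nonlinear design combines quantization, as in [3, 24], with the recovery of an unstable initial state from a stabilized loop, as in feedback coding [22, 23].

Section 2 formulates the problem. Section 3 gives the lower bounds and the LTI designs. Section 4 treats periodic and nonlinear controllers, Section 5 gives examples, and Section 6 lists the cases left open.

## 2 Background and Problem Statement

### 2.1 Notation and sparsity structures

A signal is a family $f_i(t)$ indexed by nodes $i\in\mathbb Z$ and times $t\ge0$, and extended by zero to $t<0$. The delay and the spatial shift are
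$$(qf)_i(t)=f_i(t-1),\qquad (\zeta f)_i(t)=f_{i-1}(t).$$
We also treat $q$ and $\zeta$ as complex variables. The open unit disc is $\mathbb D$ and the unit circle is $\mathbb T$. Thus $q\in\mathbb D$ corresponds to the unstable point $z=1/q$.

A causal linear map $\mathbf X$ has blocks $\mathbf X_{it,js}$ with $s\le t$. It has *radius* $\kappa$ if these vanish for $|i-j|>\kappa$. It is LTI if $\mathbf X=\sum_{\tau\ge0}q^\tau X_\tau$, where the infinite matrices $X_\tau$ need not be spatially invariant. The row-sum norm is
$$\|\mathbf X\|_1=\sup_{i,t}\sum_{j,s}\|\mathbf X_{it,js}\|,$$
and $\|\cdot\|_F$ is the Frobenius norm.

A real matrix function $\mathbf X(q,\zeta)$ is *localized* if it is analytic near $\overline{\mathbb D}\times\mathbb T$. Equivalently, its coefficients decay exponentially in lag and distance. Its inverse is localized if its determinant has no zero on $\overline{\mathbb D}\times\mathbb T$. The truncation $[\mathbf X]_b$ drops all coefficients whose lag or distance exceeds $b$.

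For a random signal, $|f|_r$ is the supremum of the $L^r$ norms of the $f_i(t)$, so that $|\mathbf Xf|_r\le\|\mathbf X\|_1|f|_r$. The space-time mean is
$$\langle g\rangle=\limsup_{N\to\infty}\ \limsup_{T\to\infty}\ \frac1{(2N+1)T}\sum_{|i|\le N}\sum_{t<T}g_i(t).$$
Constants $c>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the plant and the cost.

### 2.2 Problem statement

Each node has $n$ states, $m$ inputs and $p$ measurements, and
$$x(t)=Ax(t-1)+Bu(t-1)+w(t),\qquad y(t)=Cx(t)+\eta(t).\tag{1}$$
The matrices $A,B,C$ are real Laurent polynomials in $\zeta$. The noises are zero-mean Gaussian and independent across nodes, across times and of each other, with covariances $W,V\succ0$. The transfer matrix from $u$ to $y$ is $\mathbf G=qC(I-qA)^{-1}B$. For $Q,R\succ0$, the cost per node is
$$J=\big\langle\mathbb E(x_i^{\mathsf T}Qx_i+u_i^{\mathsf T}Ru_i)\big\rangle .$$
The following assumption holds throughout.

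**Assumption 1.** For every $\zeta\in\mathbb T$, $(A(\zeta),B(\zeta))$ is stabilizable and $(C(\zeta),A(\zeta))$ is detectable.

To avoid a filter transient, $x(0)$ is an independent zero-mean Gaussian field whose covariance is the steady-state prediction error covariance. The plant is *stable* if $A(\zeta)$ is Schur on $\mathbb T$. It is *mirror symmetric* if $A,B,C$ are unchanged by $\zeta\mapsto1/\zeta$.

A policy has radius $\kappa$ if each $u_i(t)$ is a Borel function of $\{y_j(s):|j-i|\le\kappa,\ s\le t\}$. It is *admissible* if $|x|_2+|u|_2<\infty$. Let $J_c$ be the centralized LQG cost.

> **Problem $\mathcal P_\kappa$.** Minimize $J-J_c$ over the admissible policies of radius $\kappa$.

We denote the infima over LTI, linear and arbitrary policies by
$$\Delta_{\rm LTI}(\kappa)\ \ge\ \Delta_{\rm lin}(\kappa)\ \ge\ \Delta_{\rm all}(\kappa),$$
with $\inf\emptyset=\infty$. The LTI version is the $\mathcal H_2$ problem $\mathcal P_K$ of [1], posed on a chain with a banded pattern. Our lower bounds assume neither rationality nor spatial invariance of the controller. Our LTI designs have rational entries and stable closed-loop maps.

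### 2.3 The centralized controller and the innovations

Let $F(\zeta)$ and $L(\zeta)$ be the regulator gain and the Kalman gain, and define
$$A_F=A+BF,\qquad A_L=(I-LC)A,\qquad A_K=(I-LC)A_F .$$
The matrices $A_F$ and $A_L$ are Schur on $\mathbb T$. By the analytic implicit function theorem, the stabilizing Riccati solutions are analytic near $\mathbb T$. Hence $F$ and $L$ are localized, as in [6].

Under any admissible policy the centralized estimate satisfies
$$\hat x=q(A\hat x+Bu)+Le,\qquad y=qC(A\hat x+Bu)+e.\tag{2}$$
The innovations $e$ and the error $x-\hat x$ do not depend on the policy. The innovations are Gaussian and white in time, with spatial covariance at least $V$. The centralized controller is $u=F\hat x$, that is,
$$\mathbf K_c=F(I-qA_K)^{-1}L .$$
It need not be stable.

Let $v=u-F\hat x$ and $\chi(q,\zeta)=\det(I-qA_K(\zeta))$. Then (2) gives
$$y=\mathbf Ne+\mathbf Hv,\qquad \det\mathbf N=\frac{\chi}{\det(I-qA_F)},\tag{3}$$
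where $\mathbf N=I+qCA_F(I-qA_F)^{-1}L$ and $\mathbf H=qC(I-qA_F)^{-1}B$ are localized.

**Lemma 1.** Every admissible policy satisfies $J-J_c\asymp\langle\mathbb E|v_i|^2\rangle$.

*Proof.* Let $P$ solve the regulator Riccati equation, and put $\Omega=R+B^*PB$. Complete the square in the usual way on the box $|i|\le N$, $t<T$. Second moments are bounded, so moving a localized spatial operator across an inner product creates an error $O(1)$ per time step. The telescoping terms contribute $O(N)$. Both errors vanish in the mean.

What remains is a constant plus the quadratic form $\Omega$ evaluated at $u-Fx=v-F(x-\hat x)$. The variable $v(t)$ is a function of $e(0),\dots,e(t)$, and so is independent of $x(t)-\hat x(t)$. Therefore $J-J_c=\langle\mathbb E\,v_i^{\mathsf T}(\Omega v)_i\rangle$. Finally, $\Omega$ is bounded and $\Omega\succeq R$. ∎

**Lemma 2.** Write $(A_K,L,F)$ in any state coordinates that are analytic and invertible near $\mathbb T$. Perturb each of these by a matrix with exponential off-diagonal decay and $\ell^2$ operator norm at most $\delta$. Add to the resulting controller a localized map $\sum q^\tau X_\tau$ with $\sum\|X_\tau\|\le\delta$. For small $\delta$, the controller is admissible and $J-J_c\lesssim\delta^2$.

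*Proof.* At $\delta=0$, the loop formed by (2) and the controller is similar to a block triangular system with diagonal blocks $A_F$ and $A_L$. Its map from $e$ to $v$ is zero. By the small-gain theorem in the norm $\sum_\tau\|X_\tau\|$, the perturbed loop is stable and this map has norm $\lesssim\delta$. Hence $|v|_2\lesssim\delta$, and Lemma 1 applies. ∎

In particular, truncating $A_K,L,F$ at radius $\kappa$ gives a loss $\lesssim e^{-c\kappa}$. That controller exchanges its states, and its transfer matrix is in general dense.

## 3 Limits of Sparse Linear Control

The following properties can be read from the centralized solution.

**Definition 1.** The *poles* of $\mathbf K_c$ are the eigenvalues of $A_K(\zeta)$ for $\zeta\in\mathbb T$. We say that $\mathbf K_c$

- is *flat* if its poles of modulus at least one, with their multiplicities, do not depend on $\zeta$;
- is *dispersive* if, on some arc of $\mathbb T$, it has a nonconstant analytic pole of modulus greater than one;
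- *winds at* $q$ if $\chi(q,\cdot)$ has no zero on $\mathbb T$ and has nonzero winding number;
- is *hyperbolic* if no pole has modulus one.

The *order* $\nu$ of a dispersive controller is the largest algebraic multiplicity that a nonconstant unstable pole keeps along an arc. Note that $\mathbf K_c$ is flat whenever $A_K$ is Schur on $\mathbb T$.

### 3.1 Lower bounds

**Theorem 1.** The following statements hold for all $\kappa\ge1$.

1. If $\mathbf K_c$ winds at some $q\in\mathbb D$, then $\Delta_{\rm LTI}(\kappa)\gtrsim\kappa^{-1}$.
2. If $\mathbf K_c$ winds at every point of a circle $|q|=r\le1$, then $\Delta_{\rm lin}(\kappa)\gtrsim\kappa^{-1}$.
3. If $\mathbf K_c$ is dispersive of order $\nu$, then $\Delta_{\rm LTI}(\kappa)\gtrsim\kappa^{-2\nu}$.
4. Let $q_0\in\mathbb D$. Suppose that $\det(I-q_0A(\zeta))$ has no zero on $\mathbb T$ and has nonzero winding number, and that $\mathbf G(q_0,\cdot)\equiv0$. Then no LTI policy of radius $\kappa$ is admissible.

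The proof is in the Appendix. The idea is that under a sparse controller, a half-line is driven from outside only through the measurements in a strip of $k=\kappa+O(1)$ nodes. The corresponding block of the closed loop then has rank at most $kp$. Winding gives the centralized block at least $kp+1$ singular values bounded away from zero. Every strip must therefore pay a fixed cost.

### 3.2 Design of sparse LTI controllers

**Theorem 2.** The following statements hold for all sufficiently large $\kappa$.

1. If $\mathbf K_c$ is flat, then $\Delta_{\rm LTI}(\kappa)\lesssim e^{-c\kappa}$.
2. If the plant is mirror symmetric, then $\Delta_{\rm LTI}(\kappa)\lesssim\kappa^{-2}$.
3. If the plant is stable, then $\Delta_{\rm LTI}(\kappa)\lesssim\kappa^{-1}$.

*Proof.* 1) Let $\mathcal O$ be the ring of functions analytic near $\mathbb T$ with real Laurent coefficients. Each nonzero element is a unit times a real polynomial, so $\mathcal O$ is a principal ideal domain. The same holds with complex coefficients.

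Let $\lambda$ be a pole with $|\lambda|\ge1$. Its Riesz projection has entries in $\mathcal O$, or in the complex ring if $\lambda$ is not real. The range of this projection is a free module on which $A_K-\lambda I$ is nilpotent. The kernels of the powers of this nilpotent map are direct summands, so a suitable basis makes it strictly triangular. Choosing conjugate bases for conjugate poles, and any basis for the remaining summand, we obtain
$$\mathbf K_c=F_1(I-qA_1)^{-1}L_1+\mathbf K_2,\qquad \mathbf K_2=F_2(I-qA_2)^{-1}L_2 .\tag{4}$$
Here $A_2$ is Schur on $\mathbb T$, and $A_1$ is triangular with constant diagonal.

Truncate $F_1,A_1,L_1$ and $\mathbf K_2$ at $b=\lfloor\kappa/(n+1)\rfloor$. By triangularity, $(I-q[A_1]_b)^{-1}$ has radius at most $(n-1)b$. The resulting controller is thus real and has radius $\kappa$. Lemma 2 applies with $\delta\lesssim e^{-c\kappa}$.

2) Let $b=\lfloor\kappa/2\rfloor$ and $\theta_\alpha=\pi(\alpha+\frac12)/b$ for $0\le\alpha<b$. For $l\in\mathbb Z$, define
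$$\varphi_{l\alpha}(lb+j)=\sqrt{\tfrac2b}\,\sin\frac{\pi(j+\frac12)}{2b}\,\cos\Big(\theta_\alpha\big(j+\tfrac{b+1}2\big)\Big),\qquad 0\le j<2b,$$
and let $\varphi_{l\alpha}$ vanish elsewhere. These vectors form an orthonormal basis of $\ell^2(\mathbb Z)$ [20]. Put
$$\mathcal L=\tfrac12(\zeta+\zeta^{-1}),\qquad \mathcal L_b=\sum_{l,\alpha}\cos\theta_\alpha\;\varphi_{l\alpha}\varphi_{l\alpha}^{\mathsf T}.$$

We claim that $\|\mathcal L-\mathcal L_b\|\lesssim1/b$. For fixed $l$, write $\sum_\alpha a_\alpha\varphi_{l\alpha}=gf$, where $g$ is the sine window and $f$ is the sum of cosines, defined on all of $\mathbb Z$. Each cosine is an eigenfunction of $\mathcal L$ with eigenvalue $\cos\theta_\alpha$. Hence
$$(\mathcal L-\mathcal L_b)(gf)=\mathcal L(gf)-g\,\mathcal Lf .$$
The window changes by at most $\pi/(2b)$ between adjacent nodes. The frequencies $\pm\theta_\alpha$ are equally spaced, so $f$ has squared norm $2\sum a_\alpha^2$ on any $2b$ consecutive nodes. The displayed vector therefore has norm $\lesssim\|a\|/b$. Its supports for different $l$ have bounded overlap, which proves the claim.

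By mirror symmetry, each of $A_K,L,F$ has the form $\sum_jX_jT_j(\mathcal L)$, with Chebyshev polynomials $T_j$ and exponentially decaying $X_j$. The Chebyshev recurrence gives $\|T_j(\mathcal L)-T_j(\mathcal L_b)\|\lesssim j^2/b$. Replacing $\mathcal L$ by $\mathcal L_b$ is thus a perturbation of size $\delta\lesssim1/b$ in Lemma 2. The new controller is
$$\mathbf K=\sum_{l,\alpha}\varphi_{l\alpha}\varphi_{l\alpha}^{\mathsf T}\otimes\mathbf K_c(q,e^{\mathrm i\theta_\alpha}),$$
and it has radius $2b-1\le\kappa$.

3) By (2), $y=y^0+\mathbf Gu$ with $y^0=(I+qCA(I-qA)^{-1}L)e$. This map is localized, and its determinant is $\det(I-qA_L)/\det(I-qA)$. Hence the centralized input is $u^c=\mathbf Yy^0$ for a localized $\mathbf Y$.

Divide the chain into blocks of $\kappa+1$ nodes, separated by buffers of $\ell$ nodes. Let $\tilde{\mathbf Y}$ and $\tilde{\mathbf G}$ keep those coefficients of $[\mathbf Y]_\kappa$ and $[\mathbf G]_\kappa$ that join nodes of the same block. The controller $\tilde{\mathbf Y}(I+\tilde{\mathbf G}\tilde{\mathbf Y})^{-1}$ is block diagonal, and it gives
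$$u=\tilde{\mathbf Y}y^0+\tilde{\mathbf Y}(\mathbf G-\tilde{\mathbf G})u .$$
Only coefficients of $\mathbf G$ at distance above $\ell$ or lag above $\kappa$ act in the last term. For a large fixed $\ell$, the row-sum gain of that term is below $1/2$. So the policy is admissible and $|u|_2\lesssim1$.

At distance $d$ from the buffers, the row sums of $\mathbf Y-\tilde{\mathbf Y}$ and $\tilde{\mathbf Y}(\mathbf G-\tilde{\mathbf G})$ are $\lesssim e^{-cd}$. Thus $\langle\mathbb E|u_i-u_i^c|^2\rangle\lesssim1/\kappa$. Since $v=(I-qF(I-qA)^{-1}B)(u-u^c)$, Lemma 1 completes the proof. ∎

**Corollary 1.** As $\kappa\to\infty$:

1. If $\mathbf K_c$ is hyperbolic, then $\Delta_{\rm LTI}$ decays exponentially if and only if $\mathbf K_c$ is flat.
2. If the plant is mirror symmetric and $\mathbf K_c$ is dispersive of order one, then $\Delta_{\rm LTI}\asymp\kappa^{-2}$.
3. If the plant is stable and $\mathbf K_c$ winds at some $q\in\mathbb D$, then $\Delta_{\rm LTI}\asymp\kappa^{-1}$.

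*Proof.* In the hyperbolic case, the monic polynomial whose roots are the unstable poles is analytic in $\zeta$. If $\mathbf K_c$ is not dispersive, this polynomial is constant on an arc, and hence everywhere. So $\mathbf K_c$ is either flat or dispersive. All three statements now follow from Theorems 1 and 2. ∎

**Remark 1.** SI rests on zero patterns that are preserved by inversion [1]. The second design above uses the same principle with a different algebra. Matrices that are diagonal in the lapped basis stay banded under multiplication and inversion, although they are not defined by a zero pattern.

**Remark 2.** As in [1], sparsity is a property of the input-output map. Several agents may then run copies of the same unstable mode, which raises the implementation questions discussed in [12]. The controllers of the next section have finite memory.

## 4 Beyond Time Invariance and Linearity

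We first show that periodic resets stabilize every chain, including those in Theorem 1.4. We then replace the reset by a nonlinear map that makes its cost exponentially small.

### 4.1 Periodic reinitialization

Consider any splitting (4) obtained by an analytic change of coordinates, with $A_2$ Schur on $\mathbb T$. We no longer require $A_1$ to be triangular, and the second part may be empty. Let $\mathcal A$ be the state matrix of the loop formed by (2) and (4). Choose $\mu\in(0,1]$ with $\|\mathcal A^\tau\|_1\lesssim e^{-\mu\tau}$, and set
$$b=\lfloor\kappa/3\rfloor,\qquad h=\lfloor\gamma\kappa\rfloor,\qquad\rho=e^{-\mu h}.$$

Every $h$ steps, the first part of the controller is restarted from a value $s^l$, where $s^0=0$. For $t=lh+\tau$ with $0\le\tau<h$, define
$$\xi(t)=A_1^{\tau+1}s^l+\sum_{\sigma=0}^{\tau}A_1^{\tau-\sigma}L_1\,y(lh+\sigma),\tag{5}$$
$$u(t)=[F_1A_1^{\tau+1}]_b\,s^l+\sum_{\sigma=0}^{\tau}[F_1A_1^{\tau-\sigma}L_1]_b\,y(lh+\sigma)+([\mathbf K_2]_b\,y)(t).\tag{6}$$
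Only (6) is implemented. Write $\xi^l=\xi(lh-1)$ for the value that $s^l$ replaces.

On a fixed annulus around $\mathbb T$, the symbols in (6) are bounded by $e^{O(h)}$. Cauchy's estimates then bound the total truncation error by $e^{O(h)-cb}$ in the row-sum norm. We fix $\gamma>0$ so small that this is at most $e^{-2h}\le\rho^2$ for large $\kappa$.

**Lemma 3.** Let each $s^l$ be a function of the measurements before time $lh$, with $|s|_4<\infty$. For large $\kappa$, the policy (6) is admissible, and
$$|y|_4\lesssim1+|s|_4,\qquad \sup_l|\xi^l|_4\lesssim1+\rho|s|_4,$$
$$J-J_c\lesssim\frac1h\sup_l|s^l-\xi^l|_2^2+\rho^4(1+|s|_4)^2 .$$

*Proof.* We have $u=F_1\xi+\mathbf K_2y+d$, where $d$ is a causal linear function of $(s,y)$ with row-sum norm at most $\rho^2$.

First regard $e,s,d$ as inputs. The transition matrix is $\mathcal A$, except at the times $lh$, when it is another fixed localized matrix. The transition over one period therefore has norm $\lesssim\rho$. It follows that the map from the inputs to all signals has row-sum norm $\lesssim1$. The map from $s$ to the values $\xi^l$ has norm $\lesssim\rho$, because at least $h-1$ steps separate them. Closing the loop through $d$ changes these maps by $O(\rho^2)$. This proves admissibility and the first two bounds.

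Next, regard the jumps $s^l-\xi^l$ and $d$ as inputs to the time-invariant loop $\mathcal A$. In that loop $e$ has no effect on $v$. Hence
$$\|v_i(lh+\tau)\|_{L^2}\lesssim e^{-\mu\tau}\sup_{l'}|s^{l'}-\xi^{l'}|_2+|d|_2 .$$
Averaging the square over $\tau$ and applying Lemma 1 gives the last bound. ∎

**Theorem 3.** For every chain satisfying Assumption 1 and all large $\kappa$, a periodic linear policy with finite memory and radius $\kappa$ has loss $\lesssim1/\kappa$. If $\mathbf K_c$ winds at every point of a circle $|q|=r\le1$, then $\Delta_{\rm lin}\asymp1/\kappa$.

*Proof.* Apply Lemma 3 with $A_1=A_K$ and $s=0$. The matching lower bound is Theorem 1.2. ∎

### 4.2 Strictly beyond linear controllers

A reset is costly because it discards the controller state. Unstable poles make that state recoverable. If (5) is run from a wrong initial value it diverges, whereas the true trajectory stays bounded. One period of measurements thus determines $s^l$ up to an exponentially small error. When $s^l$ lies on a grid, rounding removes this error with high probability.

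**Theorem 4.** If $\mathbf K_c$ is hyperbolic, then for all large $\kappa$ a nonlinear policy with finite memory and radius $\kappa$ has loss $\lesssim e^{-c\kappa}$.

*Proof.* The Riesz projection onto the unstable poles has entries in the principal ideal domain $\mathcal O$. Its range and kernel are free. We therefore obtain a real splitting (4) in which $A_1^{-1}$ is Schur on $\mathbb T$. Decrease $\mu$ so that $\|A_1^{-\tau}\|_1\lesssim e^{-\mu\tau}$ also holds. Decrease $\gamma$ so that the truncation errors in (7) and (8) below are also at most $\rho^2$.

Let $\delta=\rho^{1/4}$, and let $\mathcal Q$ round each entry to the nearest point of $\delta\mathbb Z\cap[-1/\delta,1/\delta]$. Use (6) with
$$\hat s^l=\mathcal Q\Big(-\sum_{\sigma<h}[A_1^{-\sigma-1}L_1]_b\,y(lh+\sigma)\Big),\tag{7}$$
$$s^{l+1}=\mathcal Q\Big([A_1^h]_b\,\hat s^l+\sum_{\sigma<h}[A_1^{h-1-\sigma}L_1]_b\,y(lh+\sigma)\Big).\tag{8}$$
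Then $s^{l+1}_i$ depends only on the measurements of period $l$ within distance $2b$ of node $i$. Every agent that needs it in (6) can compute it. So the policy has finite memory and radius $3b\le\kappa$.

Since $|s|_4\lesssim1/\delta$, Lemma 3 gives $|y|_4\lesssim1/\delta$ and $|\xi^l|_4\lesssim1$. By (5),
$$s^l=A_1^{-h}\xi^{l+1}-\sum_{\sigma<h}A_1^{-\sigma-1}L_1\,y(lh+\sigma).$$
The argument of $\mathcal Q$ in (7) thus differs from $s^l$ by $\lesssim\rho+\rho^2/\delta\lesssim\rho$ in $L^2$. The value $s^l$ lies on the grid whether or not earlier decodings were correct. Chebyshev's inequality therefore gives
$$\Pr(\hat s^l_j\ne s^l_j)\lesssim\rho^2/\delta^2\quad\text{for all } j,l.$$

Let $z$ be the argument of $\mathcal Q$ in (8), with $s^l$ in place of $\hat s^l$. We bound the jump $s^{l+1}-\xi^{l+1}$ in three steps.

- By (5), $|z-\xi^{l+1}|_4\lesssim\rho^2/\delta$. In particular, $|z|_4\lesssim1$.
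- For every real $a$, we have $|\mathcal Q(a)-a|\le\delta(1+a^2)$. Hence $|\mathcal Q(z)-z|_2\lesssim\delta$.
- We have $s^{l+1}_i=\mathcal Q(z_i)$ unless one of $2b+1$ decodings fails. Hence $|s^{l+1}-\mathcal Q(z)|_2^2\lesssim\delta^{-2}\cdot\kappa\rho^2/\delta^2=\kappa\rho\lesssim\delta^2$.

Together these give $|s^{l+1}-\xi^{l+1}|_2\lesssim\delta$. By Lemma 3, $J-J_c\lesssim\delta^2=e^{-\mu h/2}$. ∎

## 5 Examples

### 5.1 One stable family with all three rates

Let $\lambda(\zeta)$ be a real Laurent polynomial. Take identity weights and covariances, and
$$x^1(t)=w^1(t),\qquad x^2(t)=u(t-1)+w^2(t),$$
$$x^3(t)=9\lambda\,x^1(t-1)-u(t-1)+w^3(t),\qquad y=x^1-x^2+\eta .$$
The plant is stable and $\mathbf G=-q$. For $\kappa\ge1$ the smallest QI superset of the banded pattern is the full pattern, so the relaxation of [10] detects no loss.

The innovation $e=y+qu$ has variance $3$, and $\hat x^1=e/3$. Completing the square gives
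$$J-J_c=3\big\langle\mathbb E|(u-\lambda e)_i|^2\big\rangle,\qquad\mathbf K_c=\frac{\lambda}{1-q\lambda},\qquad\chi=1-q\lambda .$$
Our results yield the following rates.

| $\lambda(\zeta)$ | $\Delta_{\rm LTI}$ | $\Delta_{\rm all}$ |
|---|---|---|
| $\zeta/2$ | $O(e^{-c\kappa})$ | $O(e^{-c\kappa})$ |
| $3+(\zeta+\zeta^{-1})/2$ | $\Theta(\kappa^{-2})$ | $O(e^{-c\kappa})$ |
| $2\zeta$ | $\Theta(\kappa^{-1})$ | $O(e^{-c\kappa})$ |

For $\lambda=2\zeta$ the constants are explicit:
$$\frac9{\kappa+1}\le\Delta_{\rm lin}(\kappa)\le\Delta_{\rm LTI}(\kappa)\le\frac{36}{\kappa+1}.$$
For the upper bound, set $u_i=0$ when $\kappa+1$ divides $i$, and $u_i=2(y_{i-1}+qu_{i-1})$ otherwise. Unrolling the recursion gives a controller of radius $\kappa$. It loses $36$ at one node out of every $\kappa+1$.

For the lower bound, follow the proof of Theorem 1.2 with $\boldsymbol\Psi=1-2q\zeta$, $k=\kappa$ and $r=1$. Use rows $a+1,\dots,a+\kappa+1$ and columns $a,\dots,a+\kappa$. This block is $-2qI$ plus a shift matrix, so all its $\kappa+1$ singular values are at least one. Moreover, $J-J_c=9\langle\|\mathbf E_{it,\cdot}\|_F^2\rangle$. The same argument applies on a finite chain of $N$ nodes, where the total loss is at least $9\lfloor(N-1)/(\kappa+1)\rfloor$.

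### 5.2 A chain with no sparse LTI stabilizer

Consider
$$x^1(t)=(3+\zeta)x^1(t-1)+u(t-1)+w^1(t),\qquad x^2(t)=x^1(t-1)+w^2(t),$$
with $y=x^1-3x^2+\eta$. The plant is controllable for every $\zeta\in\mathbb T$. Its unstable eigenvector $(3+\zeta,1)$ produces the output $\zeta\ne0$, so Assumption 1 holds. However,
$$\mathbf G=\frac{q(1-3q)}{1-q(3+\zeta)},\qquad\det\big(I-\tfrac13A\big)=-\frac\zeta3 .$$
By Theorem 1.4 with $q_0=1/3$, no LTI controller of finite radius is admissible. Yet every node has a sensor and an actuator. Exchanging states achieves loss $O(e^{-c\kappa})$, and periodic resets achieve $O(1/\kappa)$.

## 6 Conclusions

On spatially invariant chains, exponential decay of the optimal gains does not imply that sparse output feedback is exponentially near-optimal. For linear controllers, keeping the states private can make the loss polynomial, and for LTI controllers it can make stabilization impossible. When the centralized controller is hyperbolic, nonlinear controllers restore exponential decay.

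Several cases remain open. We have not determined the LTI rate for dispersive controllers that neither wind nor come from a mirror symmetric plant, or for non-winding ones of order $\nu>1$. The same is true when the only obstruction to flatness is a moving pole that reaches the unit circle without crossing it. We do not know whether Theorem 1.4 describes the only obstruction to sparse LTI stabilization, or what nonlinear policies can achieve without hyperbolicity. Extensions to general graphs are also left for future work.

## Appendix

### A.1 Proof of Theorem 1

The proof uses three lemmas, which are proved in Appendices A.2–A.4.

**Lemma A1.** There are matrices $\mathbf M,\mathbf Z$ over $\mathbb R[q,\zeta,\zeta^{-1}]$ and a localized $\boldsymbol\Theta$ with localized inverse, with $\mathbf M(0,\zeta)=\boldsymbol\Theta(0,\zeta)=I_p$, such that every admissible policy satisfies
$$\varepsilon:=\mathbf My-q\mathbf ZBu=\boldsymbol\Theta e .$$

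Let $r_0$ bound the radii of $\mathbf M$ and $\mathbf ZB$, and put $\boldsymbol\Psi=\mathbf N\boldsymbol\Theta^{-1}$. By (3), $\det\boldsymbol\Psi/\chi$ has no zero near $\overline{\mathbb D}\times\mathbb T$ and equals one at $q=0$. Hence $\det\boldsymbol\Psi$ and $\chi$ have the same winding numbers in $\zeta$, and $\|\boldsymbol\Psi^{-1}\|\lesssim1/|\chi|$ pointwise.

Set $k=\max(\kappa+r_0,k_0)$ for a large constant $k_0$, so that $k\asymp\kappa$.

**Lemma A2.** For every admissible linear policy of radius $\kappa$, there is a causal linear map $\mathbf E$ with $\mathbf Hv=\mathbf E\varepsilon$ and the following properties.

1. $\langle\|\mathbf E_{it,\cdot}\|_F^2\rangle\lesssim J-J_c$.
2. For all $a$ and $T$, the submatrix of $\boldsymbol\Psi+\mathbf E$ with rows $i>a$, columns $j\le a+k$ and times below $T$ has rank at most $kpT$.
3. If the policy is LTI, then so is $\mathbf E=\sum q^\tau E_\tau$. For every $q\in\mathbb D$, the submatrix of $\boldsymbol\Psi(q)+\mathbf E(q)$ with rows $i>a$ and columns $j\le a+k$ has rank at most $kp$.

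For a spatial matrix $X$, let $X^a$ keep the entries with
$$a<i\le a+2k,\qquad a-k<j\le a+k,$$
and set the others to zero. Let $\Psi_{q,s}$ be the operator on $\ell^2(\mathbb Z;\mathbb C^p)$ with symbol $\boldsymbol\Psi(q,s\zeta)$. Its entries are those of $\boldsymbol\Psi(q)$ multiplied by $s^{i-j}$.

**Lemma A3.** Let $|q|\le1$ and $|\log s|\le1/k$. Suppose that $\chi(q,\cdot)$ has no zero on $|\zeta|=s$ and has positive winding number there. If $\operatorname{rank}(\Psi_{q,s}^a+X^a)\le kp$, then
$$\|\Psi_{q,s}^{-1}X^a\|\ge1-O(e^{-ck})\,\|\Psi_{q,s}^{-1}\| .$$

Reflecting the chain gives a problem of the same kind and reverses all winding numbers. We may therefore assume below that the relevant winding number is positive.

For LTI policies, put $\mathcal E_a=\sum_\tau\|E^a_\tau\|_F^2$. Summing over disjoint row windows in Lemma A2.1 gives
$$J-J_c\gtrsim k^{-1}\inf_a\mathcal E_a.\tag{9}$$

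*Statement 1.* Take $s=1$ and $X=\mathbf E(q)$. By Lemmas A2.3 and A3, $\|\mathbf E(q)^a\|\gtrsim1$ for every $a$. By Cauchy–Schwarz, $\|\mathbf E(q)^a\|^2\le\mathcal E_a/(1-|q|^2)$. Now apply (9).

*Statement 2.* By Lemma A3 with $s=1$ and compactness, the distance from $\boldsymbol\Psi(q)^a$ to the matrices of rank $kp$ is at least some $c>0$ on $|q|=r$. Thus $\boldsymbol\Psi(q)^a$ has at least $kp+1$ singular values that are at least $c$.

Restrict $\boldsymbol\Psi+\mathbf E$ to the window at $a$ and to times below $T$, and multiply each block of lag $\tau$ by $r^\tau$. This is a diagonal scaling, so the rank is still at most $kpT$. By causality, it does not increase the Frobenius norm of the part coming from $\mathbf E$.

The part coming from $\boldsymbol\Psi$ is block Toeplitz in time, with exponentially decaying coefficients. For fixed $k$ and $T\to\infty$, it is within $O(1)$ in Frobenius norm of the block circulant matrix whose Fourier blocks are $\boldsymbol\Psi(re^{2\pi\mathrm il/T})^a$, $0\le l<T$. That matrix has at least $(kp+1)T$ singular values that are at least $c$.

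By the Eckart–Young theorem, the restriction of $\mathbf E$ has Frobenius norm at least $c\sqrt T-O(1)$. Summing over disjoint windows gives $\langle\|\mathbf E_{it,\cdot}\|_F^2\rangle\ge c^2/(2k)$, and Lemma A2.1 applies.

*Statement 3.* Write $\zeta=e^{\mathrm i\theta}$. Outside a finite set of real $\theta$ modulo $2\pi$, the distinct eigenvalues of $A_K$ are locally analytic with constant multiplicities [27]. Exclude the eigenvalues at the exceptional $\theta$, the critical values of nonconstant branches, and the values of constant branches. This removes countably many numbers. A dispersive branch takes uncountably many values, so some pole $1/q_0$ with $q_0\in\mathbb D$ remains.

Let $\theta_1,\dots,\theta_d$ be the real zeros of $\chi(q_0,e^{\mathrm i\theta})$ modulo $2\pi$. Near $(q_0,\theta_j)$, the function $\chi$ is a nonvanishing factor times $(\theta-\phi_j(q))^{\nu_j}$. Here $\nu_j\le\nu$, and $\phi_j$ is analytic with $\phi_j'\ne0$.

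Put $q(\alpha)=\phi_1^{-1}(\alpha)$ for real $\alpha$ near $\theta_1$. Each function $\operatorname{Im}\phi_j(q(\alpha))$ is real analytic. We can therefore choose a compact interval $\mathcal I$ of positive length on which each of them vanishes either identically or nowhere. Let $\mathcal J$ collect the indices of the first kind, so that $1\in\mathcal J$. For $s=e^{\pm1/k}$, $\alpha\in\mathcal I$ and real $\theta$,
$$|\chi(q(\alpha),se^{\mathrm i\theta})|\gtrsim\min_{j\in\mathcal J}\big(|\theta-\phi_j(q(\alpha))|+1/k\big)^{\nu},$$
with distances taken modulo $2\pi$. Since $\phi_j(q(\alpha))$ has nonzero derivative, it follows that
$$\|\Psi_{q(\alpha),s}^{-1}\|\lesssim k^\nu,\qquad\sup_\theta\int_{\mathcal I}\|\boldsymbol\Psi(q(\alpha),se^{\mathrm i\theta})^{-1}\|^2\,d\alpha\lesssim k^{2\nu-1}.\tag{10}$$

The winding numbers on the two circles $s=e^{\pm1/k}$ do not depend on $\alpha$. They differ from each other, because $\chi(q(\alpha),\cdot)$ has a zero on $\mathbb T$. So one of them is nonzero, and we fix that $s$.

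Let $X_\tau$ be $E_\tau^a$ with its entries multiplied by $s^{i-j}$. Since $|i-j|<3k$, we have $\|X_\tau\|_F\le e^3\|E_\tau^a\|_F$. Lemmas A2.3 and A3 and the first bound in (10) give
$$\Big\|\Psi_{q(\alpha),s}^{-1}\sum_\tau q(\alpha)^\tau X_\tau\Big\|_F\ge\frac12\qquad\text{for all }\alpha\in\mathcal I.$$
Parseval's identity for the columns of $X_\tau$ and the second bound in (10) give
$$\int_{\mathcal I}\|\Psi_{q(\alpha),s}^{-1}X_\tau\|_F^2\,d\alpha\lesssim k^{2\nu-1}\|X_\tau\|_F^2 .$$
Let $\bar r=\max_{\mathcal I}|q(\alpha)|<1$. Minkowski's inequality in $L^2(\mathcal I)$ now yields
$$1\lesssim k^{\nu-1/2}\sum_\tau\bar r^{\,\tau}\|E_\tau^a\|_F\lesssim k^{\nu-1/2}\,\mathcal E_a^{1/2}.$$
Hence $\mathcal E_a\gtrsim k^{1-2\nu}$, and (9) gives the claim.

*Statement 4.* Wherever $I-qA$ is invertible, (2) gives
$$\mathbf H=\mathbf G\big(I+qF(I-qA_F)^{-1}B\big),$$
$$\mathbf N=\mathbf GF(I-qA_F)^{-1}L+I+qCA(I-qA)^{-1}L .$$
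At $q_0$ we thus have $\mathbf H=0$ and $\det\mathbf N=\det(I-q_0A_L)/\det(I-q_0A)$. Since $A_L$ and $A_F$ are Schur, $\mathbf K_c$ winds at $q_0$. By the proof of Statement 1, any admissible LTI policy has $\mathbf E(q_0)\ne0$.

For such a policy, $v=\mathbf U\varepsilon$ for some LTI map $\mathbf U$. The rows of $\mathbf U$ are uniformly square summable, by admissibility and (11) below. So $\mathbf E=\mathbf H\mathbf U$ can be evaluated at $q_0$, which gives $\mathbf E(q_0)=0$. This is a contradiction. ∎

### A.2 Proof of Lemma A1

Let $\mathcal R=\mathbb R[\zeta,\zeta^{-1}][q]$, and consider the left kernel over $\mathcal R$ of
$$\begin{bmatrix}I-qA\\C\end{bmatrix}.$$
The ring $\mathcal R$ has global dimension two, so this kernel is projective. By Seshadri's theorem [25], finitely generated projective modules over a polynomial ring in one variable over a principal ideal domain are free. The kernel therefore has a basis $[\mathbf Z,-\mathbf M]$ with $p$ rows.

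At any point where the displayed matrix has full column rank, the kernel is locally a direct summand. Hence $[\mathbf Z,-\mathbf M]$ has rank $p$ there. This holds on $\overline{\mathbb D}\times\mathbb T$ by detectability, and at $q=0$ for every $\zeta\ne0$. At $q=0$ we have $\mathbf Z=\mathbf MC$, so $\det\mathbf M(0,\zeta)$ has no zero on $\mathbb C\setminus\{0\}$. It is thus a unit of $\mathcal R$, and we may normalize $\mathbf M(0,\zeta)=I$.

By (2), $(I-qA)\hat x=qBu+Le$ and $y=C\hat x+(I-CL)e$. This gives the stated identity with $\boldsymbol\Theta=\mathbf ZL+\mathbf M(I-CL)$, and $\boldsymbol\Theta(0,\zeta)=I$. Finally,
$$[\mathbf Z,\,-\mathbf M]\begin{bmatrix}I-qA&L\\C&CL-I\end{bmatrix}=[0,\ \boldsymbol\Theta].$$
The square matrix has determinant $\pm\det(I-qA_L)$. Hence $\boldsymbol\Theta$ is invertible on $\overline{\mathbb D}\times\mathbb T$. ∎

### A.3 Proof of Lemma A2

For $u=\mathbf Ky$ we have $\varepsilon=\mathbf Dy$ with $\mathbf D=\mathbf M-q\mathbf ZB\mathbf K$. The map $\mathbf D$ has radius $k$, and $\mathbf D-I$ is strictly causal. Its inverse $\boldsymbol\Phi$ is given by a Neumann series that is finite in every row. Put $\mathbf E=\boldsymbol\Phi-\boldsymbol\Psi$. By (3), $\mathbf Hv=\mathbf E\varepsilon$.

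Since $\boldsymbol\Theta^{-1}$ is causal and localized, the covariance of $\varepsilon$ is bounded below, uniformly over finite horizons. For a causal linear map $\mathbf X$, this gives
$$\mathbb E|(\mathbf X\varepsilon)_i(t)|^2\gtrsim\|\mathbf X_{it,\cdot}\|_F^2 .\tag{11}$$
Since $\mathbf H$ is localized, $\langle\mathbb E|(\mathbf Hv)_i|^2\rangle\lesssim\langle\mathbb E|v_i|^2\rangle$. Property 1 follows from Lemma 1.

Let the subscripts $+$, $0$ and $-$ denote the node sets $\{i>a+k\}$, $\{a<i\le a+k\}$ and $\{i\le a+k\}$. The $(+,-)$ block of $\mathbf D\boldsymbol\Phi=I$ reads
$$\mathbf D_{++}\boldsymbol\Phi_{+-}+\mathbf D_{+0}\boldsymbol\Phi_{0-}=0 .$$
The map $\mathbf D_{++}$ is the identity plus a strictly causal map, so it is invertible. Therefore
$$\boldsymbol\Phi_{+-}=-\mathbf D_{++}^{-1}\mathbf D_{+0}\,\boldsymbol\Phi_{0-}.$$
On a horizon $T$, the matrix $\boldsymbol\Phi_{0-}$ has $kpT$ rows. This proves property 2.

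For an LTI policy, the same identity holds over formal power series in $q$, and $\boldsymbol\Phi_{0-}$ has $kp$ rows. All minors of order $kp+1$ of the submatrix in property 3 thus vanish as power series. By (11) and admissibility, the entries have square-summable coefficients, so they converge on $\mathbb D$. The minors therefore vanish at every $q\in\mathbb D$. ∎

### A.4 Proof of Lemma A3

Let $\mathcal N$ be the space of $\xi\in\ell^2$ supported in $\{j\le a+k\}$ for which $\Psi_{q,s}\xi$ is supported in $\{i>a\}$. It is the kernel of the compression of $\Psi_{q,s}$ that maps $\ell^2(j\le a+k)$ to $\ell^2(i\le a)$.

We use the Gohberg–Krein index theorem [26]. For a continuous invertible matrix symbol, the compression to a left half-line is Fredholm, with index equal to the winding number of the determinant. Our domain has $k$ additional nodes. So the index is at least $kp+1$, and $\dim\mathcal N\ge kp+1$.

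For $\xi\in\mathcal N$, the difference $\Psi_{q,s}\xi-\Psi^a_{q,s}\xi$ has two parts. One comes from the rows $i>a+2k$. The other comes from the rows $a<i\le a+2k$ and the columns $j\le a-k$. Both involve only entries with $i-j>k$, so the difference has norm $O(e^{-ck})\|\xi\|$.

By the rank assumption, some unit vector $\xi\in\mathcal N$ satisfies $(\Psi_{q,s}^a+X^a)\xi=0$. Hence
$$\Psi_{q,s}\xi=-X^a\xi+O(e^{-ck}).$$
Applying $\Psi_{q,s}^{-1}$ and taking norms proves the lemma. ∎
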